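# Repairable or Productive: A Dichotomy, on a Turing Cone, for Coverings of Complete Abstract Interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covering of a semantic property is a computably enumerable set of programs that computes exactly the partial computable functions with that property. Carpenter and Giacobazzi covered local completeness at one precondition by a program transformation whose fix-points are the locally complete functions. We prove that, up to an oracle, transformations of this kind account for all coverings of completeness. For every Borel abstract domain, in particular every continuous one, and every countable set of preconditions, exactly one of two cases holds. In the first, the complete functions are the fix-points of countably many continuous *repairs*, and they have a covering relative to every sufficiently strong oracle. In the second, relative to every sufficiently strong oracle, an algorithm turns any effective list of complete programs into a complete program equivalent to none of them. The dichotomy extends to every analytic, bounded complete class of partial functions. For global completeness over effective domains, recognizing the first case is $\Pi^1_1$-complete, and in neither case can the oracle be dropped. The usual numerical domains need no oracle: global completeness has no covering for intervals, octagons, convex sets, constants or affine equalities, and it has one for congruences on $\mathbb Z$.

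**Keywords:** Abstract interpretation · completeness · program transformation · computable numberings · descriptive set theory

## 1 Introduction

When a property of programs cannot be recognized, one may still hope to enforce it by the design of a language. All programs of the language should have the property, and every behavior with the property should be programmable in it. Some undecidable properties have such a language. Others, such as termination on all inputs, do not.

We ask where completeness of abstract interpretation [3,6] falls. A program is complete for an abstract domain at a precondition when abstracting the precondition does not change the abstraction of the result. Completeness is *local* when this is required at given preconditions [1], and *global* when it is required at all of them.

### 1.1 The problem

Carpenter and Giacobazzi [2] proved that the locally complete programs are not computably enumerable (c.e.), apart from degenerate cases. They also proved that, for one precondition and a decidable continuous domain, these programs have a c.e. *covering*: a subset containing an equivalent of each of them. Their covering is the range of a transformation that suppresses the outputs responsible for incompleteness and preserves the semantics of complete programs.

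This raises two questions. Which completeness classes have a covering, and does global completeness have one? Is there any way to obtain a covering other than by repairing programs?

Both questions also concern program logics. The programs certified by a sound, effective proof system form a c.e. set. A covering therefore exists exactly when some such system can certify every complete program *after rewriting it into an equivalent one*.

### 1.2 Main contribution

We answer both questions up to an oracle. A *repair* assigns complete functions, monotonically, to finite sets of input-output observations. A class is *robustly coverable* if it has a covering relative to every sufficiently strong oracle. Theorem 5 and Corollary 9 give the following, for every Borel domain and every countable set of preconditions.

> The completeness class is robustly coverable if and only if it is the union of the fix-point sets of countably many repairs. Otherwise, relative to every sufficiently strong oracle, one can effectively diagonalize out of every effective list of its members.

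The criterion does not mention computability, and no form is imposed on the coverings. The theorem applies to every analytic class of partial functions that is closed under increasing unions and has greatest lower bounds of nonempty subfamilies.

Section 4 gives results without oracles. Global completeness has no covering for intervals, octagons, convex sets, constants or affine equalities, whereas it has one for congruences on $\mathbb Z$. The negative results come from a simple criterion for domains whose values can be perturbed.

Section 5 shows that no arithmetical criterion works for all domains. Robust coverability of global completeness is $\Pi^1_1$-complete for effective domains, already for domains of finite height. The same construction shows that both halves of the dichotomy fail without the oracle.

As in [2], completeness is a property of the function that a program computes. We do not study the further loss caused by a particular inductive analyzer.

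### 1.3 Related works

The closest work is [2], whose covering is the case of a single repair (Example 3). Completeness classes were introduced in [5]. The negative results of these two papers concern sets of program texts and do not exclude coverings. Ours concern functions, and use the productive classes of Dekker and Myhill [4].

In recursion theory a covering is a computable numbering. Classes retracted onto by one computable transformation go back to Lachlan [14]. Korovina and Kudinov [12,13] ask when the computable points of a space have a computable numbering, and give a sufficient condition that includes weakly effective $\omega$-continuous domains. Hoyrup [10] relates diagonalization to domain theory: the countably based spaces on which all continuous multi-valued maps have fix-points are the pointed $\omega$-continuous domains. We know of no earlier structural characterization of robust coverability.

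Several ingredients are borrowed. Working on a cone of oracles goes back to Martin [15] and is common in computable structure theory [8]. The canonical repair in Lemma 8 is Scott's formula defining continuous lattices [17], restricted to a subfamily. Discarding the open pieces that lie in a $\sigma$-ideal is a standard device in descriptive set theory [11,18]. Lemma 7 uses the finite injury method of Friedberg and Muchnik (see [16]), and Section 5 uses the familiar technique of marking vertices by rigid gadgets (see [9]).

## 2 Preliminaries

### 2.1 Sets and functions

Let $\mathbb D$ be an infinite decidable set of states. We identify a partial function on $\mathbb D$ with its graph. We write $\mathcal P$ for the set of all partial functions, $\mathcal F$ for the finite ones, and $G\subseteq_{\rm fin}f$ when $G$ is a finite subfunction of $f$. The image of a set $I$ is $f(I)$, and the restriction of $f$ to $U$ is $f|_U$. A *class* is a nonempty subset of $\mathcal P$.

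A *tree* is a nonempty set $T$ of finite strings over a countable alphabet, closed under prefixes. Its set of infinite branches is $[T]$. We write $\varepsilon$ for the empty string and $\beta{\upharpoonright}n$ for the prefix of $\beta$ of length $n$. The infinite extensions of a string form a *cylinder*, and cylinders generate the topology on branches.

We give $\mathcal P$ the topology inherited from $2^{\mathbb D\times\mathbb D}$, so that $\{f\mid u\in f\}$ is clopen for each pair $u$. A class is *analytic* if it is a continuous image of a closed subset of $\omega^\omega$. Borel classes are analytic [11].

### 2.2 Basic recursion theory

Let $X$ be a class and $Z\subseteq\omega$ an oracle. A *$Z$-list in $X$* is a sequence $g_0,g_1,\dots$ of members of $X$ such that $(e,x)\mapsto g_e(x)$ is partial $Z$-computable.

- $X$ is *$Z$-coverable* if some $Z$-list in $X$ contains all its partial $Z$-computable members.
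- $X$ is *semantically $Z$-productive* if a total computable function maps each index of a $Z$-list in $X$ to a $Z$-index of a member of $X$ outside that list.

These properties exclude each other. We omit $Z$ when it is computable. By the s-m-n theorem, a class with a partial computable member is coverable exactly when its set of programs has a c.e. covering in the sense of [2].

A statement holds *on a cone* if, for some $Z_0$, it holds for every $Z$ that computes $Z_0$. A class is *robustly coverable* if it is $Z$-coverable on a cone.

Section 5 uses four classical facts [16, Ch. 16].

- **(K1)** Every arithmetical class is the image of $[V]$ under a computable map, for some computable tree $V$. Both are obtained uniformly from its definition.
- **(K2)** Having no infinite branch is a $\Pi^1_1$-complete property of computable trees on $\omega$.
- **(K3)** Some computable tree has a branch but no hyperarithmetical branch.
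- **(K4)** Every nonempty $\Sigma^1_1$ subset of $\omega^\omega$ has a member computable from Kleene's $\mathcal O$.

### 2.3 Abstract interpretation

An *abstract domain* $A$ is the set of fix-points of an upper closure operator $\rho$ on $\wp(\mathbb D)$. It is:

- *continuous* if $\rho(Y)$ is always the union of the sets $\rho(F)$ with $F\subseteq Y$ finite;
- *effective* if it is continuous and $x\in\rho(F)$ is decidable, uniformly in $x$ and the finite set $F$;
- *Borel* if $\{Y\mid x\in\rho(Y)\}$ is Borel for each $x$.

Continuous domains are Borel. So are domains generated under intersection by countably many sets. This includes every abstraction of the c.e. sets considered in [2].

For a countable set $S\subseteq\wp(\mathbb D)$ of preconditions, put

$$\mathbb C(A,S)=\{f\in\mathcal P\mid \forall I\in S.\ \rho(f(\rho(I)))=\rho(f(I))\}.$$

The equation is equivalent to $f(\rho(I))\subseteq\rho(f(I))$. The global class $\mathbb C(A)$ is obtained when $S$ consists of all c.e. sets. The classes of [2] are the index sets of these classes.

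For continuous $A$, completeness at all finite sets implies completeness at all sets, by taking unions. Put $\mathrm{wlp}(f,a)=\{x\mid f(x){\uparrow}\text{ or }f(x)\in a\}$. We then have the usual characterization [6]:

$$f\in\mathbb C(A)\iff \forall a\in A.\ \mathrm{wlp}(f,a)\in A.\tag{1}$$

For the forward direction, apply completeness to $I=\mathrm{wlp}(f,a)$. For the converse, take $a=\rho(f(I))$. In particular, if $\varnothing\in A$, a constant partial function is complete exactly when the complement of its domain belongs to $A$.

Call a class $X$ *bounded complete* if it is closed under unions of increasing sequences and every nonempty $R\subseteq X$ has a greatest lower bound $\bigwedge R$ in $\langle X,\subseteq\rangle$. This bound may be smaller than $\bigcap R$.

**Proposition 1.** *The class $\mathbb C(A,S)$ contains every union of its members that is a function. Hence it is bounded complete. It is Borel when $A$ is Borel.*

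*Proof.* If $f=\bigcup_j f_j$ and each $f_j$ is complete at $I$, then

$$f(\rho(I))=\bigcup_j f_j(\rho(I))\subseteq\bigcup_j\rho(f_j(I))\subseteq\rho(f(I)).$$

This includes the empty union. Thus $\bigwedge R$ is the union of all members contained in $\bigcap R$.

Membership is the conjunction, over $I\in S$, $x\in\rho(I)$ and $y\in\mathbb D$, of the conditions $(x,y)\in f\Rightarrow y\in\rho(f(I))$. There are countably many of them, and each is Borel when $A$ is. Q.E.D.

## 3 Repairs and traps

Throughout this section, $X$ is a bounded complete class.

**Definition 2.** A *repair* for $X$ is a monotone map $r:\mathcal G\to X$, where $\mathcal G\subseteq\mathcal F$ is nonempty and closed under subfunctions. A function $f$ is a *fix-point* of $r$ if all its finite subfunctions belong to $\mathcal G$ and

$$f=\bigcup_{G\subseteq_{\rm fin}f}r(G).$$

We write $\mathrm{Fix}(r)$ for the set of fix-points.

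After observing the behavior $G$, a repair commits to the behavior $r(G)$, which may be infinite. Closure under increasing unions gives $\mathrm{Fix}(r)\subseteq X$.

**Example 3.** Let $A$ be continuous and $X=\mathbb C(A,\{I\})$. The transformation of [2] corresponds to

$$r(G)=\{(x,y)\in G\mid x\notin\rho(I)\text{ or }y\in\rho(G(I))\},$$

and $\mathrm{Fix}(r)=X$. At the other extreme, any member $f$ of any class is the unique fix-point of the constant repair $G\mapsto f$ on $\mathcal F$.

We next define the obstruction to covering. It uses the alphabet consisting of a letter $\mathsf w$, for "wait", and the letters $(G,v)$ with $G\in\mathcal F$ and $v\in\mathbb D^2$.

**Definition 4.** A *trap* in $X$ consists of:

- a tree $\mathcal T$ over this alphabet, with $\nu\mathsf w\in\mathcal T$ for every $\nu\in\mathcal T$;
- a pair $u_\nu\in\mathbb D^2$ for each $\nu\in\mathcal T$;
- a continuous map $\beta\mapsto f_\beta$ from $[\mathcal T]$ to $X$.

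For all $\nu\in\mathcal T$ and $\beta\in[\mathcal T]$, we require:

- **(T1)** If $\beta$ extends $\nu\mathsf w$, then $u_\nu\in f_\beta$.
- **(T2)** If $\beta$ extends $\nu(G,v)$, then $G\subseteq f_\beta$ and $v\notin f_\beta$.
- **(T3)** If $\beta$ extends $\nu\mathsf w$, $G\subseteq_{\rm fin}f_\beta$ and $u_\nu\in g\in X$, then $\nu(G,v)\in\mathcal T$ for some $v\in g$.

While we wait at $\nu$, we differ from every program that has not produced $u_\nu$. A program in $X$ that does produce $u_\nu$ must also produce some pair that we can still omit, however long we have waited.

**Theorem 5 (Dichotomy).** *Let $X$ be an analytic, bounded complete class. Exactly one of the following holds.*

1. *There are repairs $r_0,r_1,\dots$ with $X=\bigcup_n\mathrm{Fix}(r_n)$.*
2. *There is a trap in $X$.*

*In the first case $X$ is $Z$-coverable on a cone. In the second it is semantically $Z$-productive on a cone.*

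We first prove the two computational consequences, and then show that one of the cases must occur.

### 3.1 From repairs to coverings

**Lemma 6.** *If $X=\bigcup_n\mathrm{Fix}(r_n)$, then $X$ is robustly coverable.*

*Proof.* Let $Z$ decide the relations $G\in\mathrm{dom}(r_n)$ and $u\in r_n(G)$, uniformly in $n$. Let $G_{e,s}$ be the finite part of $\varphi^Z_e$ enumerated in $s$ steps, with $G_{e,0}=\varnothing$. Put

$$g_{n,e}=\bigcup\{r_n(G_{e,s})\mid s\in\omega,\ G_{e,s}\in\mathrm{dom}(r_n)\}.$$

This is the union of a nonempty, finite or infinite, increasing sequence in $X$. Hence it belongs to $X$. Its graph is $Z$-c.e. uniformly in $n$ and $e$. If $\varphi^Z_e\in\mathrm{Fix}(r_n)$, then $g_{n,e}=\varphi^Z_e$ by monotonicity. Q.E.D.

### 3.2 From traps to productivity

**Lemma 7.** *Suppose that $X$ has a trap, and that $Z$ computes $\mathcal T$, the map $\nu\mapsto u_\nu$ and the relation $p\in f_{\nu\mathsf w^\omega}$. Then $X$ is semantically $Z$-productive.*

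*Proof.* Let $g_0,g_1,\dots$ be a $Z$-list in $X$, and enumerate $\mathbb D^2$ as $p_0,p_1,\dots$. We compute branches $\beta_s$, each ending in $\mathsf w^\omega$, and an increasing sequence of finite functions $G_s\subseteq f_{\beta_s}$. Start with $\beta_0=\mathsf w^\omega$ and $G_0=\varnothing$.

At stage $s$, an index $e\le s$ *requires attention* if $\beta_s(e)=\mathsf w$ and the pair $u_{\beta_s\upharpoonright e}$ has appeared in $g_e$ within $s$ steps. If no index requires attention, put $\beta_{s+1}=\beta_s$.

Otherwise the least such $e$ *acts*. Put $\nu=\beta_s{\upharpoonright}e$, and enumerate $g_e$ until a pair $v$ with $\nu(G_s,v)\in\mathcal T$ appears. This search terminates by (T3). Put

$$\beta_{s+1}=\nu\,(G_s,v)\,\mathsf w^\omega.$$

By (T2), we still have $G_s\subseteq f_{\beta_{s+1}}$.

In either case, end the stage by putting

$$G_{s+1}=G_s\cup\bigl(f_{\beta_{s+1}}\cap\{p_0,\dots,p_s\}\bigr).$$

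A $Z$-index for $h=\bigcup_sG_s$ can be computed from an index for the list.

*The function $h$ belongs to $X$.* Once all indices below $e$ have stopped acting, $e$ acts at most once. By induction every index acts finitely often, so $\beta_s$ converges to a branch $\beta$. By continuity, $f_{\beta_s}$ converges to $f_\beta$.

A pair in $G_s$ belongs to $f_{\beta_t}$ for all $t\ge s$, and hence to $f_\beta$. A pair in $f_\beta$ belongs to $f_{\beta_t}$ for all large $t$, and is therefore enumerated into $h$. Thus $h=f_\beta\in X$.

*The function $h$ differs from each $g_e$.* Put $\nu=\beta{\upharpoonright}e$. If $\beta(e)=\mathsf w$, then $u_\nu\in h$ by (T1). Moreover $u_\nu\notin g_e$, since otherwise $e$ would require attention at all large stages and some index at most $e$ would act infinitely often. If $\beta(e)=(G,v)$, then this letter was written by an action of $e$, so $v\in g_e$. By (T2), $v\notin h$. Q.E.D.

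### 3.3 Finding a trap

**Lemma 8.** *If $X$ is analytic and is not a countable union of fix-point sets of repairs, then $X$ has a trap.*

*Proof.* Call a subset of $X$ *small* if countably many fix-point sets of repairs cover it. Subsets and countable unions of small sets are small, and $X$ is not small. Write $X=\pi(B)$, with $B\subseteq\omega^\omega$ closed and $\pi$ continuous.

A *condition* is a nonempty closed set $P\subseteq B$ such that $\pi(P\cap N)$ is not small for any cylinder $N$ meeting $P$. We use two facts.

(a) Every closed $Q\subseteq B$ whose image is not small contains a condition. Indeed, delete from $Q$ all cylinders $N$ for which $\pi(Q\cap N)$ is small. The deleted part has small image, so the closed remainder $P$ is nonempty. If $\pi(P\cap N)$ is small, then so is $\pi(Q\cap N)$, and $N$ was deleted.

(b) Every nonempty relatively clopen subset of a condition is a condition. This holds because each of its points has a cylinder neighborhood in which the two sets agree.

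*The canonical repair.* Given a condition $P$, define

$$r_P(G)=\bigwedge\{\pi(z)\mid z\in P,\ G\subseteq\pi(z)\}$$

whenever the set on the right is nonempty. This is a repair. For each pair $u$, put

$$Q(P,u)=\{z\in P\mid u\in\pi(z),\text{ and }u\notin r_P(G)\text{ for all }G\subseteq_{\rm fin}\pi(z)\}.$$

This set is closed. It is cut out of $P$ by the clopen requirement $u\in\pi(z)$ and the clopen requirements $G\not\subseteq\pi(z)$, one for each $G$ with $u\in r_P(G)$.

For $z\in P$ and $G\subseteq_{\rm fin}\pi(z)$ we have $r_P(G)\subseteq\pi(z)$. So $\pi(z)$ can fail to be a fix-point only if one of its pairs lies in none of these sets. Therefore

$$\pi(P)\subseteq\mathrm{Fix}(r_P)\cup\bigcup_u\pi(Q(P,u)).$$

Since $\pi(P)$ is not small, some $\pi(Q(P,u))$ is not small.

*The tree.* We construct $\mathcal T$ together with conditions $P_\nu$ that decrease along branches. Each $P_\nu$ will lie in the cylinder of a string $\sigma_\nu$ of length $|\nu|$. By (b), this can always be arranged by shrinking the chosen condition.

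Choose $P_\varepsilon\subseteq B$ by (a). Given $P_\nu$, proceed as follows.

- Choose $u_\nu$ such that $\pi(Q(P_\nu,u_\nu))$ is not small. Put $\nu\mathsf w$ in $\mathcal T$, and use (a) to choose $P_{\nu\mathsf w}\subseteq Q(P_\nu,u_\nu)$.
- Put $\nu(G,v)$ in $\mathcal T$ exactly when $\{z\in P_\nu\mid G\subseteq\pi(z),\ v\notin\pi(z)\}$ is nonempty. In that case, use (b) to choose $P_{\nu(G,v)}$ inside this set.

Along a branch $\beta$, the strings $\sigma_{\beta\upharpoonright n}$ extend one another. Their union $z_\beta$ depends continuously on $\beta$. It belongs to every $P_{\beta\upharpoonright n}$, because these sets are closed, nonempty and nested. Put $f_\beta=\pi(z_\beta)$. Then (T1) and (T2) hold by construction.

For (T3), let $\beta$ extend $\nu\mathsf w$, let $G\subseteq_{\rm fin}f_\beta$, and let $u_\nu\in g\in X$. Since $z_\beta\in Q(P_\nu,u_\nu)$, we have $u_\nu\notin r_{P_\nu}(G)$. Hence $g\not\subseteq r_{P_\nu}(G)$, and so $g$ is not a lower bound of the family defining $r_{P_\nu}(G)$. There are therefore $z\in P_\nu$ and $v\in g$ with $G\subseteq\pi(z)$ and $v\notin\pi(z)$. This says that $\nu(G,v)\in\mathcal T$. Q.E.D.

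*Proof of Theorem 5.* By Lemma 8, one of the cases holds. Lemmas 6 and 7 give their consequences. Any two cones intersect, so the cases exclude each other. Q.E.D.

**Corollary 9.** *For a Borel domain $A$ and a countable set $S$ of preconditions, the following are equivalent.*

1. *$\mathbb C(A,S)$ is the union of the fix-point sets of countably many repairs.*
2. *$\mathbb C(A,S)$ is robustly coverable.*
3. *Every oracle is computable from some $Z$ for which $\mathbb C(A,S)$ is $Z$-coverable.*
4. *$\mathbb C(A,S)$ has no trap.*

*Proof.* Proposition 1 makes Theorem 5 applicable and gives the equivalence of 1, 2 and 4. Clearly 2 implies 3, and 3 implies 4 by Lemma 7. Q.E.D.

## 4 Computable coverings of completeness classes

For many domains the diagonalization needs no oracle. Let $f_0$ and $f_1$ have the same domain. A *mixture* of them is a function $h$ on that domain with $h(x)\in\{f_0(x),f_1(x)\}$ at every point.

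**Lemma 10.** *Let $f_0,f_1$ be partial computable functions with the same domain that disagree at each of its points. Let the class $X$ contain all their mixtures. Suppose that, for some $x_0\in\mathrm{dom}(f_0)$, no finite member of $X$ defined at $x_0$ is contained in a mixture. Then $X$ is semantically $Z$-productive for every $Z$.*

*Proof.* The hypotheses force $\mathrm{dom}(f_0)$ to be infinite. Enumerate it computably and without repetition as $x_0,x_1,\dots$. Given a $Z$-list $(g_e)$ in $X$, we define a mixture $h$, choosing $h(x_s)$ at stage $s$. Let $h_s$ be the part defined before that stage.

Call $e\le s$ *active* if $g_e(x_0)$ converges within $s$ steps. For each active $e$, find the first pair $p_{e,s}$ in a fixed enumeration of $g_e$ that is outside $h_s$. It exists, since $g_e\subseteq h_s$ would contradict the hypothesis.

If some $p_{e,s}$ has the form $(x_s,y)$, *serve* the least such $e$ by choosing $h(x_s)\ne y$. Otherwise put $h(x_s)=f_0(x_s)$.

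If $e$ is served at stage $s$, then $p_{e,s}\in g_e\setminus h$. Its pair never changes again, so $e$ is served at most once.

Suppose that $g_e=h$. Choose $s$ such that $e$ is active and no smaller index is served from stage $s$ on. Then $p_{e,s}=(x_t,h(x_t))$ for some $t\ge s$, and $p_{e,t}=p_{e,s}$. Thus $e$ is served at stage $t$, a contradiction. Q.E.D.

### 4.1 Arbitrary preconditions

Call $A$ *lossy* if some total computable $\theta$ satisfies $\theta(x)\ne x$ and $\rho(\{\theta(x)\})=\rho(\{x\})$ for all $x$. A domain that ignores even one bit of the store is lossy.

**Theorem 11.** *Let $A$ be lossy and $X=\mathbb C(A,S)$.*

1. *If some partial computable member of $X$ is not a union of finite members, then $X$ is semantically productive.*
2. *If every partial computable member is such a union, and $X\cap\mathcal F$ is a c.e. set of finite graphs, then $X$ is coverable.*

*Proof.* For 1, choose a partial computable $f\in X$ and $x_0\in\mathrm{dom}(f)$ such that no finite member contained in $f$ is defined at $x_0$. Put $f_0=f$ and $f_1=\theta\circ f$.

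Let $g$ be contained in a mixture, and let $U=\mathrm{dom}(g)$. Corresponding values of $g$ and $f$ have the same abstraction, so $\rho(g(Y))=\rho(f|_U(Y))$ for every $Y$. Hence $g\in X$ if and only if $f|_U\in X$. Both hypotheses of Lemma 10 follow.

For 2, let $g_e$ be the union of the finite members of $X$ contained in $\varphi_e$. These functions form a list in $X$ by Proposition 1, and $g_e=\varphi_e$ whenever $\varphi_e\in X$. Q.E.D.

### 4.2 Global completeness

For global completeness, the criterion can be read from the domain, under a weaker hypothesis.

Call $A$ *flexible* if there are total computable $\theta_0,\theta_1$, disagreeing everywhere, such that every mixture $\theta$ satisfies

$$x\in\rho(F)\iff\theta(x)\in\rho(\theta(F))\tag{2}$$

for all $x$ and all finite $F$. Lossy domains are flexible, with $\theta_0$ the identity.

Call $U\subseteq\mathbb D$ *self-contained* if $\rho(F)\cap U\subseteq\rho(F\cap U)$ for all finite $F$. Call $A$ *locally finite* if every state belongs to a finite self-contained set. For example, the domain that forgets one bit and nothing else is locally finite.

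**Theorem 12.** *Let $A$ be continuous and flexible. Then $\mathbb C(A)$ is robustly coverable if and only if $A$ is locally finite. Moreover:*

1. *If $A$ is not locally finite, then $\mathbb C(A)$ is semantically $Z$-productive for every $Z$.*
2. *If $A$ is effective and a finite self-contained set $U_x\ni x$ can be computed from $x$, then $\mathbb C(A)$ is coverable.*

*Proof.* By (2), every mixture $\theta$ is complete. Suppose that $\theta|_U$ is complete and $x\in\rho(F)\cap U$. Then $\theta(x)\in\rho(\theta(F\cap U))$, and (2) gives $x\in\rho(F\cap U)$. So $U$ is self-contained. Lemma 10, applied at a state belonging to no finite self-contained set, proves 1.

Conversely, if $f$ is complete and $U$ is self-contained, then

$$f(\rho(F)\cap U)\subseteq f(\rho(F\cap U))\subseteq\rho(f(F\cap U)),$$

so $f|_U$ is complete. If $A$ is locally finite, every complete function is therefore a union of finite complete functions. It is then a fix-point of the repair sending $G$ to its largest complete subfunction, and Lemma 6 applies.

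For 2, consider finite functions $G$ with $\mathrm{dom}(G)\subseteq U_x$ for some $x$. Since $G(\rho(F))\subseteq G(\rho(F\cap U_x))$, completeness of $G$ need only be tested at the subsets of $U_x$. This is decidable. The complete functions of this form thus make up a c.e. family, and every complete function is a union of some of them. Conclude as in Theorem 11. Q.E.D.

Below, all domains contain $\varnothing$. The domain of convex sets has $\rho(Y)=\mathrm{conv}(Y)\cap\mathbb Z^n$, and that of affine equalities uses the affine hull in the same way.

**Corollary 13.** *Let $n\ge1$. For boxes, zones, octagons, convex sets, constant propagation and affine equalities on $\mathbb Z^n$, the class $\mathbb C(A)$ is semantically $Z$-productive for every $Z$. In particular, it has no c.e. covering.*

*Proof.* All these domains are continuous. First consider intervals and constants on $\mathbb Z$. Every mixture of $x\mapsto2x$ and $x\mapsto2x+1$ is strictly increasing, so (2) holds for both domains.

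In both, $x$ lies in the closure of $\{x-1,x+1\}$ and in the closure of no proper subset of it. A self-contained set containing $x$ must therefore contain $x-1$ and $x+1$. Neither domain is locally finite, and Theorem 12 applies.

On $\mathbb Z^n$, let $p$ be the first projection and $j(x)=(x,0,\dots,0)$. Let $A_1$ be intervals for the first four domains, and constants for the last two. Preimages under $p$ take $A_1$ into $A$, and preimages under $j$ take $A$ into $A_1$.

By (1), a $Z$-list $(g_e)$ in $\mathbb C(A)$ gives a $Z$-list $(p\circ g_e\circ j)$ in $\mathbb C(A_1)$. Compute $h\in\mathbb C(A_1)$ outside it. Then $j\circ h\circ p\in\mathbb C(A)$ by (1). It differs from every $g_e$, because $p\circ j$ is the identity. Q.E.D.

Thus, from any sound effective proof system for global interval completeness, one can compute a complete program such that no equivalent program is certified by the system.

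The next example shows that Theorem 12 needs flexibility.

**Example 14.** The congruence domain $\mathsf{Cong}$ on $\mathbb Z$ [7] consists of $\varnothing$ and the sets $a+m\mathbb Z$ with $m\ge0$. We determine its complete functions, using $\rho(\{n,n+1\})=\mathbb Z$.

Let $f$ be complete and nonempty. If $f$ is not total, it is defined at exactly one of two adjacent points, and is therefore constant. If $f$ is total and not constant, each difference $f(n+1)-f(n)$ divides all the others. These differences then have a common absolute value $d>0$.

In the latter case, either $f$ is affine, or $f(n)=f(n+2)=c$ for some $n$. The second possibility forces $f=c$ on $n+2\mathbb Z$. On the other parity class, $f$ takes values $c\pm d$. It is constant there if two consecutive values agree, and it alternates otherwise.

The candidates are thus:

- constant partial functions whose domain has its complement in $\mathsf{Cong}$;
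- affine maps;
- periodic maps with pattern $(c,c')$ or $(c,c+d,c,c-d)$.

They all satisfy (1), and they form a computable list. Hence $\mathbb C(\mathsf{Cong})$ is coverable, although its only finite member is the empty function.

In the first case of Theorem 5, all members of the class are increasing unions of members of one countable subfamily. This consequence alone does not imply coverability.

**Example 15.** On $\omega\times\mathbb Z$, let $A$ consist of the sets all of whose columns belong to $\mathsf{Cong}$. This is congruence analysis partitioned by the value of another variable.

A complete function has only countably many possible restrictions to a column. Indeed, if all adjacent inputs have values in different columns, then the restriction takes just two values and alternates. Otherwise all its values lie in one column, and Example 14 applies. Restrictions to finitely many columns remain complete. So a countable family approximates all of $\mathbb C(A)$ from below.

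Nevertheless, $\mathbb C(A)$ is semantically $Z$-productive for every $Z$. Given a $Z$-list $(g_e)$, we build a constant partial function $h$, treating the columns in parallel. Add the points of column $e$ to $\mathrm{dom}(h)$ one at a time, until $g_e$ is seen to converge in that column. If this happens, then by (1) it converges at infinitely many points of the column. Find one not yet added, omit it, and add all the others.

At most one point of each column is omitted, so $h$ is complete. It differs from $g_e$ in column $e$.

## 5 The hardness of coverability

We present an effective domain by an index deciding $x\in\rho(F)$. Being such an index is an arithmetical property. The definition of robust coverability has the form $\exists Z_0\,\forall Z$, so it gives only a $\Sigma^1_2$ bound. The dichotomy lowers this bound, and the lower value is exact.

**Theorem 16.**

1. *The set of indices of effective domains $A$ for which $\mathbb C(A)$ is robustly coverable is $\Pi^1_1$-complete.*
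2. *If $A$ is effective and $\mathbb C(A)$ is not robustly coverable, then it is semantically $Z$-productive for every $Z$ computing $\mathcal O$.*
3. *For some effective $A$, the class $\mathbb C(A)$ is robustly coverable but not coverable.*
4. *For some effective $A$, the class $\mathbb C(A)$ has a trap but is $Z$-coverable for every hyperarithmetical $Z$.*

*The hardness in 1 and the examples in 3 and 4 use only domains whose elements other than $\mathbb D$ have at most two states.*

### 5.1 The upper bound

*Proof of the upper bound in 1, and of 2.* The class $X=\mathbb C(A)$ is arithmetical, uniformly in $A$. By (K1), write $X=\pi([V])$ with $V$ and $\pi$ computable.

By Theorem 5 and the proof of Lemma 8, $X$ fails to be robustly coverable exactly when it has a trap with two further properties.

- $f_\beta=\pi(\bigcup_n\sigma_{\beta\upharpoonright n})$ for a map $\sigma:\mathcal T\to V$ preserving lengths and prefixes.
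- For $\nu$ and $G$ as in (T3), the set $H=\{v\mid\nu(G,v)\notin\mathcal T\}$ is a function.

The second property holds in Lemma 8 because there $H$ is the intersection of the nonempty family defining $r_{P_\nu}(G)$.

The triple $(\mathcal T,u,\sigma)$ is coded by an element of $\omega^\omega$. We show that the requirements on it are arithmetical. By continuity, it suffices to quantify over the branches ending in $\mathsf w^\omega$, which are dense.

The only remaining quantifier over functions is in (T3). It says that no $g\in X$ satisfies $u_\nu\in g\subseteq H$. A subfunction of $H$ has the form $H|_U$ with $U\subseteq\mathrm{dom}(H)$. It is complete exactly when

$$x\in U\ \Rightarrow\ H(x)\in\rho(H(F\cap U))$$

for all finite $F$ and all $x\in\rho(F)\cap\mathrm{dom}(H)$. Each constraint involves finitely many bits of $U$. By propositional compactness, a solution with $u_\nu\in H|_U$ exists exactly when each finite set of constraints has one. This is arithmetical in $H$.

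Failure of robust coverability is therefore $\Sigma^1_1$. When it holds, (K4) provides a suitable triple computable from $\mathcal O$. That triple computes the data required by Lemma 7. Q.E.D.

### 5.2 Graphs as abstract domains

Let $E$ be a simple graph on $\mathbb D$. Let $A_E$ consist of $\mathbb D$ and all sets of at most two vertices that are not edges. This family is closed under intersections and has finite height, so it is a continuous domain. It is effective when $E$ is decidable.

An *embedding* of $E$ is a total injective map $\mathbb D\to\mathbb D$ sending edges to edges.

**Lemma 17.** *Suppose that $E$ has no triangle and has infinitely many disjoint edges. Then the members of $\mathbb C(A_E)$ taking at least two values are exactly the embeddings of $E$.*

*Proof.* Embeddings satisfy (1). Conversely, let $f$ be complete and take at least two values. Each set $\mathrm{wlp}(f,\{c\})$ differs from $\mathbb D$, and hence has at most two points. So $f$ has cofinite domain, fibers of size at most two, and infinite range.

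It follows that, for every $a\in A_E\setminus\{\mathbb D\}$, the set $\mathrm{wlp}(f,a)$ differs from $\mathbb D$. By (1), it has at most two points and is not an edge. We use this three times.

- If $f(x)$ is undefined, then $\mathrm{wlp}(f,\{c,d\})$ has at least three points for any distinct values $c,d$. Thus all such pairs are edges, and the range contains a triangle. So $f$ is total.
- If $\{x,y\}$ is an edge, then $\mathrm{wlp}(f,\{f(x),f(y)\})$ contains an edge. So $\{f(x),f(y)\}$ is an edge.
- If $f(x)=f(y)=c$ with $x\ne y$, then $c$ is adjacent to every other value, again by counting three points. The image of an edge disjoint from $\{x,y\}$ forms a triangle with $c$. So $f$ is injective.

Q.E.D.

The other members of $\mathbb C(A_E)$ are the constant partial functions whose domain has its complement in $A_E$. When $E$ is decidable, they form a computable list.

Given a computable tree $T\subseteq\omega^{<\omega}$, we define a graph $E_T$ with two components. Fix a computable injection $\ell:\omega^{<\omega}\to\{4,5,\dots\}$.

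- The *main component* has *nodes* $(n,\tau)$ for $n\in\omega$ and $\tau\in T$. Join $(n,\tau)$ to its children $(n,\tau i)$, and join $(n,\varepsilon)$ to $(n+1,\varepsilon)$.
- Through each node $(n,\tau)$ add a cycle of length $\ell(\tau)$ whose other vertices are new. Attach a new leaf to one of the node's two neighbors on that cycle.
- The second component is a one-way infinite path $t_0,t_1,\dots$.

We call the nodes $(n,\tau)$ for fixed $n$, together with their attachments, *copy $n$*. The graph is decidable uniformly in $T$, and we identify its vertices computably with $\mathbb D$. It satisfies the hypotheses of Lemma 17.

**Lemma 18.** *An embedding of $E_T$ acts on the main component by shifting each copy $n$ onto copy $n+k$, for some fixed $k\ge0$. It either shifts the second component into itself, or maps it to an infinite simple path in the first $k$ copies. Every such choice gives an embedding. An infinite simple path in the first $k$ copies eventually follows a branch of $T$ in one copy.*

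*Proof.* The only cycles are the attached ones. An embedding therefore maps the cycle of $(n,\tau)$ onto that of some $(m,\tau)$.

Each cycle has exactly two vertices of degree above two: its node and the vertex carrying its leaf. Only the node has a neighbor outside the cycle of degree above one. Embeddings do not decrease degrees, so they preserve the roles of these two vertices. This determines the map on the whole attachment.

Preservation of tree edges makes $m$ depend only on $n$. Preservation of the edges between roots gives $m(n+1)=m(n)\pm1$. An infinite injective walk on $\omega$ always moves upward, so $m(n)=n+k$.

The second component must map into the unused vertices, which gives the stated alternatives. Conversely, every such map is injective and preserves edges.

Finally, an infinite simple path cannot pass from a node into its finite attachment, since it could never leave. So it eventually visits only nodes. The nodes of the first $k$ copies form a tree, which we root at $(0,\varepsilon)$. The path eventually moves away from this root forever, and it can change copy only finitely often. Q.E.D.

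### 5.3 The lower bound and the role of the oracle

*Proof of the remaining parts of Theorem 16.* Write $X_T=\mathbb C(A_{E_T})$. By Lemmas 17 and 18, its members are of two kinds.

- The constant members and the pairs of shifts form a computable list.
- Every other member computes a branch of $T$, and is determined by that branch and finitely many further data.

Each $q\in[T]$ gives a member $h_q$, computable from $q$, which shifts the main component by one and sends $t_i$ to $(0,q{\upharpoonright}i)$. If $[T]$ is countable, then $X_T$ is countable. It is then robustly coverable, by Lemma 6 with constant repairs.

*Hardness.* Given a computable tree $T_0$, let $T$ consist of the strings that belong to $T_0$ after each entry is halved and rounded down. If $T_0$ has no branch, neither has $T$, and $X_T$ is robustly coverable.

Suppose that $p\in[T_0]$, that $Z$ computes $p$, and that $X_T$ is $Z$-coverable. Taking two different values is a $Z$-c.e. property of the listed functions. By Lemma 17, we can therefore extract a $Z$-list $(g_i)$ of total functions containing all $Z$-computable embeddings.

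Successively choose $q(i)\in\{2p(i),2p(i)+1\}$ so that

$$(0,q{\upharpoonright}(i+1))\ne g_i(t_{i+1}).$$

Then $h_q$ is a $Z$-computable embedding outside the list, a contradiction. Thus $X_T$ is robustly coverable exactly when $T_0$ has no branch. Hardness follows from (K2).

*Part 3.* Let $K$ be the halting set. Let $T$ contain $\varepsilon$ and the strings $n0^s$ such that $n$ has not entered $K$ within $s$ steps. Since $[T]$ is countable, $X_T$ is robustly coverable.

By Lemmas 17 and 18, $n\notin K$ exactly when some computable member sends $t_0$ to $(0,\varepsilon)$ and $t_1$ to $(0,\langle n\rangle)$. A covering would therefore enumerate the complement of $K$.

*Part 4.* Apply the hardness construction to a tree $T_0$ given by (K3). The class $X_T$ is not robustly coverable, so it has a trap. A hyperarithmetical $Z$ computes no branch of $T$. Hence all partial $Z$-computable members are of the first kind, and their computable list is a covering. Q.E.D.

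## 6 Conclusion

The fix-point description of local completeness in [2] is an instance of a general fact. For Borel domains and countably many preconditions, a completeness class is coverable on a cone exactly when countably many repairs describe it. When they do not, a trap defeats every proposed language or proof system on a cone, even if programs may be rewritten. The oracle is necessary in general. It is not needed for the numerical domains of Section 4, where global completeness is coverable for congruences on $\mathbb Z$ and uncoverable for the others.

Two questions remain. The first is the exact arithmetical complexity of coverability without an oracle, which by Theorem 16 neither implies nor follows from robust coverability. The second is to find a structural criterion for classes without greatest lower bounds, where the canonical repair of Lemma 8 is no longer available.
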